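# Which geometries carry a PMI law? A classification for latent discourse models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khalife et al. (2021) showed that the pointwise mutual information (PMI) of natural language is not a Euclidean scalar product. They proposed looking for other geometries, such as hyperbolic space, in which a relation of this kind arises naturally. We classify the geometries that latent discourse models can produce. In the log-linear model with arbitrary priors, PMI is an exact function of some distance, up to word biases, if and only if the discourse law divided by the squared partition function has a simple quadratic variance function. The curvature is then constant, and it determines the function. For arbitrary emission laws we prove a rigidity theorem: a geodesic metric space carries a nonconstant positive semidefinite kernel that is entire in the squared distance if and only if it is a convex subset of a Hilbert space, a sphere or a projective space, in any dimension. In particular, a law that factorizes into finite-dimensional word and context vectors forces one of these geometries. Hyperbolic geometry thus arises exactly through the logarithm of the Minkowski product, and never through a finite-dimensional bilinear form.

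**Keywords:** Latent variable models, distance geometry, exponential families, positive definite kernels, matrix factorization

## 1. Introduction

### Context and Motivations

Word embeddings place words in a space whose geometry is meant to reproduce co-occurrence statistics. Arora et al. (2016) justified the Euclidean choice with a generative model, in which

$$\mathsf{PMI}(w,w')=\log\frac{p(w,w')}{p(w)p(w')}$$

is approximately a scalar product. Khalife et al. (2021) showed that the error in this relation cannot vanish on real corpora. They named the priors and the geometry among the points to be reconsidered. Hyperbolic word embeddings are already in use (Leimeister and Wilson, 2018; Tifrea et al., 2019), with loss functions chosen by analogy with the Euclidean ones.

Identify words with points of a metric space $(X,\rho)$. We call *distance law* a relation

$$\mathsf{PMI}(x,y)=b(x)+b(y)-h(\rho(x,y)),\qquad h(0)=0, \tag{1}$$

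with arbitrary biases $b$ and a *link function* $h$. The scalar product corresponds to $h(r)=r^2/2$ in Euclidean space. Eliminating the biases gives

$$2h(\rho(x,y))=\log\frac{p(x,x)\,p(y,y)}{p(x,y)^2}, \tag{2}$$

the quantity whose sign is tested in Equation (44) of Khalife et al. (2021). We ask which pairs $(X,h)$ a generative model can produce.

### Previous Work

We separate the model of Arora et al. (2016) into two assumptions.

- **Assumption 1** *Two co-occurring words are emitted independently given a random discourse $c$, so that $p(w,w')=\mathbb E[p(w|c)\,p(w'|c)]$.*
- **Assumption 2** *The discourse lies in $\mathbb R^d$, and $p(w|c)=\exp\langle v_w,c\rangle/Z_c$.*

Assumption 1 is the limit of their random walk as its jumps tend to zero. Small jumps are covered in Section 4.

Feragen et al. (2015) proved that a geodesic space is flat if $e^{-\lambda\rho^2}$ is positive semidefinite (PSD) for *all* $\lambda>0$. Da Costa et al. (2023) studied a single $\lambda$ on symmetric spaces, and showed that $e^{-\lambda\cosh\rho}$ is never PSD on the hyperbolic plane. Little (1976) and Sakamoto (1977) classified the smooth submanifolds whose geodesics are circles. PSD distance kernels of finite rank correspond to helical immersions, which Sakamoto (1982) related to Blaschke manifolds. A classification of the latter appears in a recent preprint (OpenAI, 2026), which we do not use. These works concern particular kernels or smooth finite-dimensional manifolds.

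Casalis (1996) classified the exponential families with a simple quadratic variance function. In dimension one, their relation with constant Hessian curvature is treated by Tojo and Yoshino (2026).

### Contributions

We prove three results.

First, under Assumptions 1 and 2, we find all priors, metrics and links that satisfy (1) (Theorem 3). The only links are, up to scale, $r^2$, $-\log\cos r$ and $\log\cosh r$, in Euclidean, spherical and hyperbolic geometry respectively.

Second, we drop Assumption 2 and classify all geodesic metric spaces that carry a PSD kernel entire in $\rho^2$ (Theorem 8). The space is not assumed smooth, complete or finite-dimensional, and the kernel is not specified in advance.

Third, we deduce which geometries allow PMI to factorize in finite dimension, with any signature (Theorem 10).

## 2. Result on the Log-Linear Model

We take the large-vocabulary form of Assumptions 1 and 2. Word vectors have a positive density $\varphi$ on an open convex set $\Omega\subset\mathbb R^d$. Examples are the Gaussian prior and the uniform prior on a cube. Given $c$, the emitted word has density $\varphi(v)e^{\langle v,c\rangle}/Z_c$, where $Z_c$ is assumed finite. The law $\mathsf P$ of $c$ is arbitrary, except that it is not supported on an affine hyperplane. We do not assume that $Z_c$ concentrates. Set

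$$\nu(dc)=Z_c^{-2}\,\mathsf P(dc),\qquad \psi(\theta)=\log\int e^{\langle\theta,c\rangle}\nu(dc).$$

Then $p(v,v')=\varphi(v)\varphi(v')e^{\psi(v+v')}$. This density is integrable, so the convex function $\psi$ is finite on $2\Omega$. It is analytic there, with positive definite Hessian. Equation (2) becomes

$$h(\rho(v,v'))=\tfrac12\psi(2v)+\tfrac12\psi(2v')-\psi(v+v'). \tag{3}$$

We say that the model has a *local distance law* if (3) holds near the diagonal of $\Omega\times\Omega$, for some function $h$ and some length metric $\rho$ inducing the topology of $\Omega$. No regularity of $h$ is required.

Write $\mu=\nabla\psi$. The *variance function* $V$ is defined by $V(\mu(\theta))=\nabla^2\psi(\theta)$. It is *simple quadratic* if, for some $\kappa\in\mathbb R$,

$$V(\mu)-\kappa\,\mu\mu^\top\ \text{ is affine in }\mu. \tag{4}$$

Let $\delta$ be the distance of the Riemannian metric $\nabla^2\psi(2v)$ on $\Omega$, and let

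$$h_\kappa(r)=\begin{cases}\kappa^{-1}\log\cosh(\sqrt\kappa\,r)&\kappa>0,\\ r^2/2&\kappa=0,\\ \kappa^{-1}\log\cos(\sqrt{-\kappa}\,r)&\kappa<0.\end{cases}$$

### 2.1 Preliminaries

**Lemma 1** *In a local distance law, $\rho$ is a constant multiple of $\delta$.*

**Proof** Near the diagonal, the right side of (3) is $\frac12\delta^2(1+o(1))$. So on a compact set, pairs at $\rho$-distance $r$ are at $\delta$-distance $\sqrt{2h(r)}\,(1+o(1))$ as $r\to0$.

Take $v\ne v'$ close enough to be joined by a shortest path for each metric. Cutting the $\rho$-path into steps of length $r$ gives

$$\delta(v,v')\le\rho(v,v')\liminf_{r\to0}\sqrt{2h(r)}/r .$$

Along the $\delta$-path, choose successive points at $\rho$-distance $r$ from each other. There are at least $\rho(v,v')/r-1$ steps, so

$$\delta(v,v')\ge\rho(v,v')\limsup_{r\to0}\sqrt{2h(r)}/r .$$

Hence the limit exists and equals $\delta/\rho$ for all nearby pairs. Since both are length metrics, they are proportional. ∎

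The next lemma rests on an addition formula that underlies the orthogonal polynomials of simple quadratic families (see Pommeret, 1996).

**Lemma 2** *If (4) holds, then $\delta$ has constant curvature $-\kappa$, and (3) holds near the diagonal with $\rho=\delta$ and $h=h_\kappa$.*

**Proof** Fix a point of $\Omega$. After an affine change of variable and the subtraction of an affine function from $\psi$, this point is $0$, and $\psi(0)=0$, $\mu(0)=0$, $\nabla^2\psi(0)=I$. Then

$$V(\mu)=I+D^3\psi(0)[\mu]+\kappa\mu\mu^\top .$$

For $v,v'$ near $0$, put $\mu=\mu(v)$ and $\mu'=\mu(v')$. By the symmetry of $D^3\psi(0)$, the derivative of $\langle\mu,\mu'\rangle$ in the direction $(w,-w)$ is

$$\langle w,\mu'-\mu\rangle\,(1-\kappa\langle\mu,\mu'\rangle).$$

It follows that

$$\psi(v+v')=\psi(v)+\psi(v')-\kappa^{-1}\log(1-\kappa\langle\mu,\mu'\rangle),$$

because the right side is constant in the directions $(w,-w)$ and is correct for $v'=0$. For $\kappa=0$ the last term is read as $+\langle\mu,\mu'\rangle$. The right side of (3) is therefore $\frac12|\mu-\mu'|^2$ if $\kappa=0$, and otherwise

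$$\frac1\kappa\log\frac{1-\kappa\langle\mu,\mu'\rangle}{\sqrt{(1-\kappa|\mu|^2)(1-\kappa|\mu'|^2)}} .$$

This is $h_\kappa$ of the distance between $\mu$ and $\mu'$ in the Klein (or gnomonic) chart of the space of curvature $-\kappa$. Comparing second-order terms on the diagonal shows that $v\mapsto\mu(v)$ is a local isometry for $\delta$. ∎

### 2.2 Main Characterization

**Theorem 3** *The log-linear model has a local distance law if and only if $V$ is simple quadratic. In that case, after rescaling, $\rho=\delta$, the curvature is constant and equal to $-\kappa$, and $h=h_\kappa$ near $0$.*

**Proof** By Lemmas 1 and 2, it remains to derive (4) from a law with $\rho=\delta$.

*Step 1: a functional equation.* On $2\Omega$, put

$$m=\frac{x+y}2,\qquad J(x,y)=\psi(x)+\psi(y)-2\psi(m).$$

Near the diagonal, $J=\tilde h(r)$, where $r$ is the distance of the metric $\nabla^2\psi$ and $\tilde h(r)=2h(r/2)$. Restriction to a geodesic shows that $\tilde h$ extends to an even analytic function with $\tilde h(r)\sim r^2/4$. So $\tilde h'^2=G(\tilde h)$, where $G$ is analytic near $0$, $G(0)=0$ and $G'(0)=1$.

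Write $\mu=\mu(x)$, $a=\mu(m)-\mu(x)$ and $\xi=V(\mu)^{-1}a$. We have $\nabla_xJ=-a$, and a distance function has a gradient of unit length. Hence

$$\langle a,V(\mu)^{-1}a\rangle=G(J).$$

Regard $x$ and $m$ as independent, with $y=2m-x$. Differentiating in $m$, and then in $x$, gives

$$V(\mu+a)\xi=G'(J)\,(\mu(y)-\mu(m)),$$
$$-2a-D^3\psi(x)[\xi,\xi]=G'(J)\,(\mu(x)-\mu(y)).$$

Add these equations and use $DV(\mu)[a]=D^3\psi(x)[\xi]$:

$$\big(V(\mu+a)-V(\mu)-DV(\mu)[a]\big)\xi=f(\langle a,\xi\rangle)\,a,\qquad f=1-G'\circ G^{-1}.$$

Here $f(0)=0$. Define

$$\kappa=f'(0),\qquad W(\mu)=V(\mu)-\kappa\mu\mu^\top,\qquad S_j=D^jW(\mu)[a,\dots,a].$$

Each $S_j$ is a symmetric matrix. The terms of degree 3 and 4 in $a$ give

$$S_2\xi=0,\qquad S_3\xi=0. \tag{5}$$

By homogeneity, these hold for every $\mu$ and every $a\in\mathbb R^d$.

*Step 2: $S_2$ vanishes.* Let $N=V^{-1}DV[a]$. The symmetry of $D^3\psi$ gives $DV[e]\,\xi=DV[a]\,V^{-1}e$ for all $e$. Differentiating (5) in $\mu$, in the direction $e$, yields

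$$D^{j+1}W[a,\dots,a,e]\,\xi=S_jNV^{-1}e\qquad(j=2,3). \tag{6}$$

Differentiating $S_3\xi=0$ in $a$ gives $3D^3W[a,a,e]\xi+S_3V^{-1}e=0$. With (6), and then by transposition,

$$S_3=-3S_2N=-3N^\top S_2. \tag{7}$$

Taking $j=3$ and $e=a$ in (6), we get

$$S_4\xi=S_3N\xi=-3N^\top S_2N\xi=N^\top S_3\xi=0 .$$

Differentiating $S_4\xi=0$ in $a$ and using (6) again gives

$$S_4=-4S_3N=12S_2N^2 .$$

We can also compute $S_4$ by differentiating (7) in $\mu$, in the direction $a$. The derivative of $N$ is $-N^2+V^{-1}(S_2+2\kappa aa^\top)$. Since $S_2V^{-1}a=0$, we obtain

$$S_4=12S_2N^2-3S_2V^{-1}S_2 .$$

Thus $S_2V^{-1}S_2=0$. As $V$ is positive definite, $S_2=0$ for all $\mu$ and $a$. So $W$ is affine. ∎

**Remark on Theorem 3:** Casalis (1996) showed that, up to affine maps and convolution powers, there are exactly $2d+4$ simple quadratic families on $\mathbb R^d$. The Poisson–Gaussian families give Euclidean geometry, the multinomial family gives spherical geometry, and the others give hyperbolic geometry. Each one occurs: take $\Omega$ small enough and $\mathsf P\propto Z_c^2\,\nu$.

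For example, let $\nu$ be the law of $(T,\sqrt T g)$, where $T$ is Gamma with shape $s$ and $g$ is an independent standard Gaussian vector. Then $\kappa=1/s$, and co-occurrence is proportional, up to biases, to the Minkowski product raised to the power $-s$.

The only family with bounded support is the multinomial one. Hence, for $d\ge2$, a discourse uniform on the unit sphere gives no exact law in any length metric, whatever the density $\varphi$.

## 3. Relation between PMI and geodesic distance

We now drop Assumption 2. Let $(X,\rho)$ be a geodesic metric space with at least two points. A *geodesic* is an isometric map $[0,\ell]\to X$ with $\ell>0$.

The *model spaces* are the following, at any scale:

- real Hilbert spaces and their spheres;
- the projective spaces of real, complex or quaternionic Hilbert spaces;
- the Cayley projective plane.

A subset is *convex* if it contains a shortest path between any two of its points.

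Under Assumption 1, co-occurrence matrices are Gram matrices. So a law (1) makes $e^{-h(\rho)}$ a PSD kernel. Throughout this section we assume the following.

- **Assumption 3** *$k$ is a nonconstant even entire function, real on $\mathbb R$, and $k(\rho(x,y))$ is a PSD kernel on $X$.*

### 3.1 Preliminaries

Write $k(\rho(x,y))=\langle\Phi(x),\Phi(y)\rangle$ in a real Hilbert space $H$. We extend the scalar product bilinearly to the complexification of $H$. Geodesics are mapped to screw lines in the sense of von Neumann and Schoenberg (1941). We continue them to complex times, an idea also used by Lempert and Szőke (1991).

The kernel $k(s-t)$ is PSD on an interval. By the extension theorem of Krein (1940), $k(t)=\int\cos(t\lambda)\,\sigma(d\lambda)$ near $0$, for a finite symmetric measure $\sigma$. Since $k$ is entire, $\sigma$ has all exponential moments and the formula holds on $\mathbb C$ (Lukacs, 1970, Chapter 7). In particular, $k(i\tau)$ is strictly increasing for $\tau\ge0$.

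Every period $L$ of $k$ is real, because $L-\bar L$ is also a period. If $k$ is periodic, we rescale $\rho$ so that its least positive period is $2\pi$. In all cases we multiply $k$ by a constant so that $k''(0)=-1$. We will use two facts.

**(F1)** For a geodesic $\gamma$, the correspondence $e^{it\lambda}\mapsto\Phi(\gamma(t))$ extends to a linear isometry on the closed span of these functions in $L^2(\sigma)$. So $\Phi\circ\gamma$ extends to an entire curve $\Phi_\gamma$ with

$$\|\Phi_\gamma(t)\|^2=k(2i\operatorname{Im}t).$$

On $\mathbb R$, the norms of its derivatives depend only on $k$, and $u_\gamma=\Phi_\gamma'(0)$ is a unit vector. If $k$ is periodic, $\Phi_\gamma$ is $2\pi$-periodic.

**(F2)** There is $r_0>0$ such that, where $\rho(x,y)\le r_0$, $\rho(x,y)^2$ is a fixed analytic function of $\langle\Phi(x),\Phi(y)\rangle$. In that range, each partial derivative of $\rho(\gamma(s),\eta(t))^2$ is bounded uniformly over all geodesics $\gamma,\eta$.

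For $y\in X$, let $T_y\subset H$ be the closed span of the vectors $u_\gamma$ with $\gamma(0)=y$. Let $\Pi_y$ be the orthogonal projection onto $T_y$. The next three lemmata are proved in Appendix A.

**Lemma 4** *If $\gamma$ and $\eta$ start at $y$, then for small $s>0$,*

$$\partial_t\,\rho(\gamma(s),\eta(t))\big|_{t=0}=-\langle u_\gamma,u_\eta\rangle .$$

*Moreover, $\Pi_y\Phi_\gamma(s)=-k'(s)u_\gamma$ for all $s$. In particular,*

$$\|\Pi_y\Phi(x)\|^2=k'(\rho(x,y))^2\qquad\text{for all }x,y\in X. \tag{8}$$

**Lemma 5** *Let $T$ be a real Hilbert space. Let $\beta(\xi,\zeta)=\langle Q(\xi)\zeta,\zeta\rangle=\beta(\zeta,\xi)$ be a bounded biquadratic form on $T$, with $Q(\xi)$ self-adjoint. Suppose that for all unit vectors $u,v$, the operator $Q(u)$ is a projection fixing $u$, and*

$$Q(v)Q(u)v=\beta(u,v)\,v. \tag{9}$$

*Then there are a spherical or projective model space $M$ of diameter $\pi$ and a map $\iota:T\to M$ such that*

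$$\cos^2\frac{\rho_M(\iota\xi,\iota\zeta)}2=\frac{1+2\langle\xi,\zeta\rangle+\beta(\xi,\zeta)}{(1+|\xi|^2)(1+|\zeta|^2)}. \tag{10}$$

*If $\dim T<\infty$, then $\dim M=\dim T$. If some $Q(u)$ has rank one, $M$ can be taken real projective.*

**Lemma 6** *Let $j$ map a length space into a Hilbert sphere and preserve all distances below a fixed positive number. Then either $j$ is an isometric embedding, or its image lies in a great circle.*

### 3.2 A Law of Cosines

Let $\mathcal T=\operatorname{span}\{1,\cos t,\sin t\}$. It has the basis

$$C_t=\cos^2\tfrac t2,\qquad M_t=\sin\tfrac t2\cos\tfrac t2,\qquad S_t=\sin^2\tfrac t2 .$$

Put $\Gamma(x,y)=\cos^2(\rho(x,y)/2)$.

**Proposition 7** *Let $\gamma,\eta$ be geodesics with the same origin, and let $a=\langle u_\gamma,u_\eta\rangle$.*

*(i) If $k$ is not periodic, then $\rho(\gamma(s),\eta(t))^2=s^2+t^2-2ast$.*

*(ii) If $k$ is periodic, then for some number $\beta_{\gamma\eta}$,*

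$$\Gamma(\gamma(s),\eta(t))=C_sC_t+2aM_sM_t+\beta_{\gamma\eta}S_sS_t. \tag{11}$$

*In particular, for every $x$, the function $\Gamma(x,\cdot)$ belongs to $\mathcal T$ along every geodesic.*

**Proof** Let $\omega(r)=r^2$ in case (i), and $\omega(r)=2-2\cos r$ in case (ii). Then $k=F\circ\omega$ with $F$ entire and nonconstant.

*Step 1: continuation of the distance.* Fix $y\in X$ and a geodesic $\alpha$, and let $r(t)=\rho(y,\alpha(t))$. We claim that $\omega(r(t))$ extends to an entire function. We may assume that $r$ is nonconstant. The functions

$$f(t)=\langle\Phi(y),\Phi_\alpha(t)\rangle,\qquad g(t)=\langle\Pi_y\Phi_\alpha(t),\Phi_\alpha(t)\rangle$$

are entire. On the domain of $\alpha$ we have $f=k(r)$, and $g=k'(r)^2$ by (8). Hence the zero set $\Sigma$ of $f'g$ is discrete.

Call *branch* any local holomorphic solution $R$, on $\mathbb C\setminus\Sigma$, of

$$R'^2=f'^2/g,\qquad k(R)=f .$$

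By the implicit function theorem, $r$ is a branch near each point of its domain outside $\Sigma$. A branch is a primitive of a square root of $f'^2/g$, so it continues along every path in $\mathbb C\setminus\Sigma$.

Two branches at the same point satisfy $\tilde R=\pm R+L$ for a constant $L$. Then $k(\pm R+L)=k(\pm R)$, so $L$ is zero or a period of $k$. Therefore $z=\omega(R)$ does not depend on the branch. It is holomorphic on $\mathbb C\setminus\Sigma$, and $F(z)=f$.

Suppose that a point of $\Sigma$ were a pole or an essential singularity of $z$. The nearby values of $z$ would be dense in a neighbourhood of infinity, and $F$ would be bounded on them. This contradicts Liouville's theorem. So $z$ is entire, and it extends $\omega(r)$. In case (ii), $f$ and $g$ are $2\pi$-periodic, so translation by $2\pi$ preserves branches and $z$ is $2\pi$-periodic.

*Step 2: growth.* Let $z$ be any entire function such that

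$$z(0)\ge0,\qquad |F(z(t))|\le k(2i|t|). \tag{12}$$

By (F1), this includes the function of Step 1. The map $\tau\mapsto\omega(i\tau)$ decreases from $0$ to $-\infty$, while $F(\omega(i\tau))=k(i\tau)$ increases strictly. So on the disc $|t|\le R$, the function $z$ omits the ray $(-\infty,\omega(2iR))$.

Hence $z+1-\omega(2iR)$ has a square root with positive real part on this disc. The Schwarz lemma gives

$$|z(t)+1-\omega(2iR)|\le\big(z(0)+1-\omega(2iR)\big)\Big(\frac{R+|t|}{R-|t|}\Big)^2 .$$

In case (i), take $R=2|t|$. Then $z$ is a polynomial of degree at most 2. In case (ii), take $R=|t|+1$. Then $z=O(|t|^2e^{2|t|})$, so a $2\pi$-periodic $z$ is a trigonometric polynomial of degree at most 2.

*Step 3: two geodesics.* Let $z(s,t)=\omega(\rho(\gamma(s),\eta(t)))$. It is a polynomial, or a trigonometric polynomial, of degree at most 2 in each variable separately. By interpolation it is so jointly. Thus $F(z(s,t))=\langle\Phi_\gamma(s),\Phi_\eta(t)\rangle$ on $\mathbb C^2$. By (F1), for $s_0$ in the domain of $\gamma$, the functions $t\mapsto z(s_0+t,\pm t)$ satisfy (12). They too have degree at most 2.

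In case (i), the values on the axes and Lemma 4 give $z=s^2+t^2-2ast+\beta s^2t^2$. The bound on the degree of $z(t,t)$ forces $\beta=0$.

In case (ii), write $z=\sum c_{mn}e^{i(ms+nt)}$. Varying $s_0$ shows that $c_{mn}=0$ when $|m|+|n|>2$. The values on the axes then give $c_{0,\pm2}=c_{\pm2,0}=0$. So $\Gamma=1-z/4$ lies in $\mathcal T\otimes\mathcal T$. At $t=0$ it equals $C_s$, and by Lemma 4 its $t$-derivative is $aM_s$. With the symmetric statements at $s=0$, this gives (11). The last assertion follows by joining the origin of the geodesic to $x$. ∎

### 3.3 Main Theorem

**Theorem 8** *A geodesic metric space with at least two points admits a function $k$ as in Assumption 3 if and only if it is isometric to a convex subset of a model space. If $k$ is not periodic, the model space can be taken to be a Hilbert space.*

**Proof** For sufficiency, take $e^{-r^2}$ on a Hilbert space and $\cos r$ on a unit sphere. On a projective space of diameter $\pi$, take $\cos^2(r/2)$, which is the trace inner product of rank-one projections.

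For necessity it suffices to embed $X$ isometrically, since the image is then convex. Fix $o\in X$ and let $T=T_o$. If $k$ is not periodic, Proposition 7(i) shows that $\gamma(s)\mapsto su_\gamma$, for geodesics $\gamma$ from $o$, is a well-defined isometric embedding into $T$.

Now let $k$ be periodic. If $X$ has a geodesic longer than $\pi$, choose $o$ to be its origin. We proceed in three steps:

- show that $\beta_{\gamma\eta}$ comes from a bounded biquadratic form on $T$;
- verify the hypotheses of Lemma 5;
- pass from the cosine of the distance to the distance itself.

We first introduce coordinates. For a geodesic $\gamma$ from $y$ to $x=\gamma(s)$, put $G_y(x)=M_su_\gamma\in T_y$. By (11), for every geodesic $\eta$ from $y$,

$$\langle G_y(x),u_\eta\rangle=\partial_t\Gamma(x,\eta(t))\big|_{t=0},\qquad |G_y(x)|^2=\Gamma(x,y)(1-\Gamma(x,y)). \tag{13}$$

So $G_y(x)$ does not depend on $\gamma$. Along any two geodesics, $\Gamma$ lies in $\mathcal T\otimes\mathcal T$. Hence $x\mapsto G_y(x)$ lies in $\mathcal T\otimes T_y$ along any geodesic.

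On the dense set $X'=\{x:\Gamma(o,x)\ne0\}$, define $\xi(x)=G_o(x)/\Gamma(o,x)$. For a geodesic $\gamma$ from $o$, this gives $\xi(\gamma(s))=\tan(s/2)\,u_\gamma$. If $x,y$ lie on geodesics $\gamma,\eta$ from $o$ and have coordinates $\xi,\zeta$, then (11) reads

$$\Gamma(x,y)=\frac{1+2\langle\xi,\zeta\rangle+\beta_{\gamma\eta}|\xi|^2|\zeta|^2}{(1+|\xi|^2)(1+|\zeta|^2)}. \tag{14}$$

By Lemma 4 and (F2), near $o$ both $G_o(x)$ and $\xi(x)$ have the form

$$(\text{an analytic function of }\langle\Phi(o),\Phi(x)\rangle)\cdot\Pi_o\Phi(x). \tag{15}$$

*Step 1: the biquadratic form.* Fix $\gamma$ from $o$. Let $\phi(y)$ be the value at $s=\pi$ of the trigonometric polynomial $s\mapsto\Gamma(\gamma(s),y)$. With $x=\gamma(s)$, both identities in (13) are identities of trigonometric polynomials, so they persist at $s=\pi$. Hence $0\le\phi\le1$, and $|\phi'|\le\sqrt\phi$ along every geodesic. So $\sqrt\phi$ is $\frac12$-Lipschitz.

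For $\eta$ from $o$ we have $\phi(\eta(t))=\beta_{\gamma\eta}S_t$. It follows that $0\le\beta_{\gamma\eta}\le1$. By (14), for points within $O(\epsilon)$ of $o$,

$$\rho(x,y)=2|\xi(x)-\xi(y)|+O(\epsilon^2). \tag{16}$$

Let $\mathcal C=\{\lambda u_\eta:\lambda\ge0,\ \eta(0)=o\}$. Take $\zeta=\lambda u_\eta$ and $\zeta'=\lambda'u_{\eta'}$. Apply the Lipschitz bound to the points of $\eta,\eta'$ near $o$ with coordinates $\epsilon\zeta,\epsilon\zeta'$, and let $\epsilon\to0$:

$$\big|\,|\zeta|\sqrt{\beta_{\gamma\eta}}-|\zeta'|\sqrt{\beta_{\gamma\eta'}}\,\big|\le|\zeta-\zeta'| .$$

The same holds in the other variable. So $\beta(\xi,\zeta)=\beta_{\gamma\eta}|\xi|^2|\zeta|^2$ is a well-defined symmetric function on $\mathcal C\times\mathcal C$, and it extends continuously to the closure.

Take $\xi_0\ne\xi_1$ in $\mathcal C$. Let $\alpha_\epsilon:[0,1]\to X$ be a constant-speed shortest path between points near $o$ with coordinates $\epsilon\xi_0$ and $\epsilon\xi_1$. Its length is $\ell=2\epsilon|\xi_1-\xi_0|+O(\epsilon^2)$. By (16) and the uniform convexity of $T$,

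$$\epsilon^{-1}\xi(\alpha_\epsilon(\tau))\longrightarrow\xi_\tau=(1-\tau)\xi_0+\tau\xi_1 .$$

In particular, $\overline{\mathcal C}$ is convex. Define $\alpha'_\epsilon$ in the same way from $\zeta_0\ne\zeta_1$ in $\mathcal C$, and set

$$B(x,y)=\Gamma(x,y)-\Gamma(o,x)\Gamma(o,y)-2\langle G_o(x),G_o(y)\rangle .$$

By (14),

$$\epsilon^{-4}B(\alpha_\epsilon(\tau),\alpha'_\epsilon(\tau'))\longrightarrow\beta(\xi_\tau,\zeta_{\tau'}).$$

In $\tau$, the left side is a combination of $1$, $\sin(\ell\tau)/\ell$ and $2(1-\cos\ell\tau)/\ell^2$. These functions converge smoothly to $1,\tau,\tau^2$. The same holds in $\tau'$. By interpolation at $3\times3$ nodes, the limit is a polynomial of degree at most 2 in each variable, and the derivatives converge.

By (F2) and (15), the derivatives of $B$ along pairs of unit-speed geodesics near $o$ are uniformly bounded. So the coefficient of $\tau^2\tau'^2$ in the limit is at most

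$$K\,|\xi_1-\xi_0|^2|\zeta_1-\zeta_0|^2 \tag{17}$$

in absolute value, where $K$ depends only on $k$. By continuity, these conclusions hold for endpoints in $\overline{\mathcal C}$.

A continuous 2-homogeneous function on a convex cone, quadratic on each segment, extends uniquely to a quadratic form on the linear span. Indeed, it is a polynomial on the relative interior of each finitely generated subcone, and these polynomials are compatible. Applying this in each variable extends $\beta$ to a biquadratic form on $\overline{\mathcal C}-\overline{\mathcal C}$. The coefficient bounded in (17) is $\beta(\xi_1-\xi_0,\zeta_1-\zeta_0)$. So $\beta$ is bounded and extends to $T$. Write $\beta(\xi,\zeta)=\langle Q(\xi)\zeta,\zeta\rangle$ with $Q(\xi)$ self-adjoint.

*Step 2: the algebraic identities.* We use the following principle. A continuous polynomial on $T$ that vanishes on the coordinates of a neighbourhood of $o$ is zero. Indeed, it vanishes on each ray of $\mathcal C$, hence on the convex cone $\overline{\mathcal C}$, hence on its dense span.

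From $\Gamma(x,x)=1$ we get $\beta(\xi,\xi)=|\xi|^4$ on $T$. Differentiating gives $Q(\xi)\xi=|\xi|^2\xi$.

Fix $y$ near $o$ and let $\zeta=\xi(y)$. Write

$$n=1+|\zeta|^2,\qquad N=1+2\langle\xi,\zeta\rangle+\beta(\xi,\zeta),$$
$$A=\xi+Q(\xi)\zeta,\qquad w=A-N\zeta/n .$$

By (15), there is a bounded linear map $\Lambda:T_y\to T$ such that $(\xi\circ\eta)'(0)=\Lambda u_\eta$ for all geodesics $\eta$ from $y$. Differentiating (14) in $y$ gives

$$G_y(x)=\frac{2\Lambda^*w}{n(1+|\xi|^2)} .$$

With $P=4\Lambda\Lambda^*$, the second identity in (13) becomes

$$\langle Pw,w\rangle=nN(1+|\xi|^2)-N^2 .$$

This is polynomial in $\xi$, so it holds for all $\xi\in T$. Its terms of degree 0 and 1 give $P\zeta=n^2\zeta$. Substituting this, we obtain

$$\langle PA,A\rangle=nN\big(|\xi|^2+\beta(\xi,\zeta)\big).$$

The terms of degree 2 in $\xi$ give $P=n(I+Q(\zeta))$. Those of degree 4 then give

$$|Q(\xi)\zeta|^2+\langle Q(\zeta)Q(\xi)\zeta,Q(\xi)\zeta\rangle=|\xi|^2\beta(\xi,\zeta)+\beta(\xi,\zeta)^2 .$$

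This is polynomial in $\zeta$, so it holds for all $\zeta\in T$. Its terms of degree 2 in $\zeta$ say that $Q(\xi)^2=|\xi|^2Q(\xi)$. Thus $Q(u)$ is a projection for unit $u$. Its terms of degree 4 say that $|Q(v)Q(u)v|=\beta(u,v)$ for unit $u,v$. Since also $\langle Q(v)Q(u)v,v\rangle=\beta(u,v)$, the equality case of the Cauchy–Schwarz inequality gives (9).

*Step 3: the global embedding.* Lemma 5 and (14) give a map $X'\to M$ that preserves the cosine of the distance. It is 1-Lipschitz and $M$ is complete, so it extends to $X$. The extension preserves all distances at most $\pi$. If $\operatorname{diam}X\le\pi$, the proof is finished.

Otherwise, let $\gamma$ be a geodesic from $o$ longer than $\pi$, and let $\eta$ be any geodesic from $o$. For small $t>0$ there is $s$ near $\pi$ with $\rho(\gamma(s),\eta(t))=\pi$. By (11),

$$0=\big(\cos\tfrac s2\cos\tfrac t2+a\sin\tfrac s2\sin\tfrac t2\big)^2+(\beta_{\gamma\eta}-a^2)S_sS_t .$$

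We have $\beta_{\gamma\eta}\ge a^2$, because $Q(u_\gamma)$ is a projection fixing $u_\gamma$. So $\beta_{\gamma\eta}=a^2$ for all $\eta$. Hence $Q(u_\gamma)$ has rank one, and $M$ is real projective.

Pull back the double cover of $M$ to $X$. Let $\tilde X$ be a component, with the lifted length metric. It maps to the sphere covering $M$, preserving distances below $\pi/2$. Lemma 6 leaves two cases.

- If this map is isometric, then $X$ is $\tilde X$ or its antipodal quotient. So $X$ embeds in the sphere or in $M$.
- If its image lies in a great circle, then small balls of $X$ are isometric to intervals. So $X$ is an interval or a circle.

In both cases $X$ embeds in a model space. ∎

The proof also shows that, when $T_o$ is finite-dimensional, the model space has dimension at most $\dim T_o$.

## 4. Relation with implicit matrix factorization

Word embeddings can be viewed as factorizations of a shifted PMI matrix (Levy and Goldberg, 2014). The obstruction of Khalife et al. (2021, Section 4) concerns symmetric Euclidean factorizations, and their examples use the diagonal entries $p(w,w)$. We now allow any factorization, an approximate law, and a large error on the diagonal.

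**Definition 9** *The pair $(X,h)$ is* realizable *if there is $A<\infty$ with the following property. For all distinct $x_1,\dots,x_n\in X$ and all $\epsilon>0$, there are a model satisfying Assumption 1, words $w_i$ in its vocabulary, and numbers $b_i$ such that*

$$\big|\mathsf{PMI}(w_i,w_j)-b_i-b_j+h(\rho(x_i,x_j))\big|\le\begin{cases}\epsilon&i\ne j,\\ A&i=j.\end{cases}$$

The model and its latent space may depend on the points and on $\epsilon$. Jumps of a stationary discourse that change emission probabilities by factors within $e^{\pm\epsilon}$ change PMI by at most $\epsilon$. Allowing such jumps therefore gives the same notion.

**Theorem 10** *Let $X$ be a geodesic space, and let $h$ be continuous and nonconstant on the set of its distances. Suppose that $(X,h)$ is realizable.*

*(i) If $h$ is an entire function of $r^2$, then $X$ is isometric to a convex subset of a model space.*

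*(ii) If $h(\rho(x,y))=\langle v_x,\tilde v_y\rangle$ for some vectors $v_x,\tilde v_y\in\mathbb R^N$, then $X$ is isometric to a convex subset of a model space of dimension at most $N$.*

*Conversely, every convex subset of a model space with at least two points has a realizable law as in (i). If the model space is finite-dimensional, it has one as in (ii).*

**Proof** Under Assumption 1, the matrix $\big(e^{\mathsf{PMI}(w_i,w_j)-b_i-b_j}\big)$ is PSD. Letting $\epsilon\to0$ shows that

$$\big(e^{-h(\rho(x_i,x_j))}\big)+e^AI$$

is PSD for every finite set of distinct points. Given weights $\lambda_i$, replace each $x_i$ by $m$ distinct nearby points of weight $\lambda_i/m$. Letting these points tend to $x_i$ gives

$$\sum_{i,j}\lambda_i\lambda_je^{-h(\rho(x_i,x_j))}\ge-\frac{e^A}m\sum_i\lambda_i^2 .$$

Let $m\to\infty$. Then $k=e^{-h}$ defines a PSD kernel, and (i) follows from Theorem 8.

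For (ii), let $f(t)=h(|t|)$ and take a geodesic of length $\ell$. The functions $s\mapsto f(s-t)$, for $t\in[0,\ell]$, span a space of dimension at most $N$ on $[0,\ell]$. For a test function $\chi$ supported in $(0,\ell)$, all derivatives of $f*\chi$ lie in this space. So $R(\partial)(f*\chi)=0$ on $(0,\ell)$, for a polynomial $R$ of degree at most $N$ whose coefficient vector has norm one.

Let $\chi$ tend to the Dirac mass at $t\in(0,\ell)$, and pass to a subsequence along which $R$ converges. Then $f$ solves a nontrivial constant-coefficient equation on $(-t,\ell-t)$, in the sense of distributions. It is therefore an exponential polynomial there. All these intervals contain $0$, so $f$ is the restriction of a single even entire function, and (i) applies.

Finally, $\langle u_\gamma,u_\eta\rangle$ is a fixed multiple of $\partial_s\partial_t h(\rho(\gamma(s),\eta(t)))$ at $(0,0)$. As a kernel in $(\gamma,\eta)$, it is a pointwise limit of kernels of rank at most $N$. Hence $\dim T_o\le N$.

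For the converse, take $h=r^2/2$ on a Hilbert space. On the other model spaces, scaled to diameter $\pi$, take $h=1-\cos r$. Up to biases, $-h(\rho(x_i,x_j))$ is then a Euclidean Gram matrix $\langle e_i,e_j\rangle$. Its rank is bounded when the model space is finite-dimensional. Let $c$ be standard Gaussian in the span of the $e_i$, and set

$$p(w_i|c)=\frac{\tau e^{\langle e_i,c\rangle}}{1+\tau\sum_je^{\langle e_j,c\rangle}},$$

giving the remaining probability to one more word. By dominated convergence, $\mathsf{PMI}(w_i,w_j)\to\langle e_i,e_j\rangle$ as $\tau\to0$. ∎

- **Example 1:** On a hyperbolic space of dimension at least two, or on any ball in it, no nonconstant continuous realizable law has finite rank. This excludes the Minkowski product used by Leimeister and Wilson (2018).
- **Example 2:** Part (i) also excludes the links $r^2$ and $\cosh^2r$ used by Tifrea et al. (2019), at every scale. For each such link and each $A$, there is a finite set of points on which no latent discourse model attains an arbitrarily small off-diagonal error while keeping the diagonal error below $A$.

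## 5. Conclusion

Latent discourse models leave little freedom in the choice of geometry. With log-linear emission and word vectors filling an open set, the exact laws are those of the three geometries of constant curvature. Each comes with a unique link and a known list of discourse laws. With arbitrary emission, a finite-dimensional factorization forces Euclidean, spherical or projective geometry. The hyperbolic geometry suggested by Khalife et al. (2021) does have an exact generative model, and its link is $\log\cosh$.

These results describe the model, and do not assert that natural language follows it. In particular, the right side of (2) is nonnegative under Assumption 1, so no change of geometry alone explains the negative values observed in corpora. Large discourse jumps, and links that are not entire combined with arbitrary emission, lie outside our classification.

## Appendix A: Proofs of technical lemmata

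**Proof of Lemma 4** We adapt the first variation argument of Alexandrov geometry (Burago et al., 2001, Section 4.5). Let $D(s,t)=\rho(\gamma(s),\eta(t))^2$ and $a=\langle u_\gamma,u_\eta\rangle$. We have $D(s,0)=s^2$ and $D(0,t)=t^2$. Since $k''(0)=-1$, we also have $D_{st}(0,0)=-2a$. By (F2),

$$D_t(s,0)=-2as+O(s^2),\qquad D_{tt}(s,0)=2+O(s),$$

uniformly in the geodesics. After decreasing $r_0$, every function $\rho(x,\cdot)^2$ therefore has second derivative at least 1 along geodesics within distance $r_0$ of $x$.

For $0<\tau<s<r_0$, the triangle inequality gives

$$\rho(\gamma(s),\eta(t))-s\le\rho(\gamma(\tau),\eta(t))-\tau .$$

Divide by $t$, let $t\to0$, and then let $\tau\to0$:

$$\partial_t\rho(\gamma(s),\eta(t))\big|_{t=0}\le-\langle u_\gamma,u_\eta\rangle. \tag{18}$$

Fix $s<r_0/10$ and $x=\gamma(s)$. For small $t>0$, let $\gamma_t$ be a geodesic from $\eta(t)$ to $x$. Apply (18) at $\eta(t)$, with $\eta$ run in each of its two directions. This gives

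$$\frac{d}{dt}\rho(x,\eta(t))=-\langle u_{\gamma_t},\Phi_\eta'(t)\rangle .$$

For the first assertion, it remains to show that $u_{\gamma_t}\to u_\gamma$.

Fix $\tau\in(0,s)$, and let

$$\chi=\frac{\rho(y,\cdot)^2}\tau+\frac{\rho(x,\cdot)^2}{s-\tau}.$$

Then $\chi\ge s$ everywhere, $\chi(\gamma(\tau))=s$, and $\chi(\gamma_t(\tau))\to s$. Along a geodesic joining these two points, $\chi''\ge1/\tau$. Evaluating $\chi$ at its midpoint shows that $\gamma_t(\tau)\to\gamma(\tau)$. By (F1),

$$\Phi(\gamma_t(\tau))-\Phi(\eta(t))=\tau u_{\gamma_t}+O(\tau^2)$$

uniformly in $t$, and the same expansion holds for $\gamma$. So $\limsup_{t\to0}|u_{\gamma_t}-u_\gamma|=O(\tau)$. Since $\tau$ is arbitrary, $u_{\gamma_t}\to u_\gamma$.

It follows that $\langle\Phi_\gamma(s),u_\eta\rangle=-k'(s)\langle u_\gamma,u_\eta\rangle$ for small $s$, and for all $s$ by analyticity. The vectors $u_\eta$ span a dense subspace of $T_y$, which proves the remaining assertions. ∎

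**Proof of Lemma 5** We use two published theorems.

- A fibration of a finite-dimensional round sphere by pairwise parallel proper great spheres of positive dimension is congruent to a Hopf fibration (Gluck et al., 1987).
- A real algebra with a unit and a norm satisfying $|xy|=|x||y|$ is isomorphic to $\mathbb R$, $\mathbb C$, $\mathbb H$ or $\mathbb O$. No assumption on dimension or associativity is needed (Urbanik and Wright, 1960).

For unit $u$, call the range $E_u$ of $Q(u)$ a *fibre*. Let $U\subset E_v$ be a plane containing $v$, and let $e\in U$ be a unit vector. Since $\beta(e,v)=1$, we have $v\in E_e$, and hence $U\subset E_e$. If $e'\in U$ is orthogonal to $e$, then (9) gives

$$\langle Q(u)e,e'\rangle=\langle Q(e)Q(u)e,e'\rangle=0 .$$

So, for every $u$, the function $\beta(u,\cdot)$ is constant on the unit sphere of $E_v$. Thus $Q(e)=Q(v)$ for unit $e\in E_v$. The fibres partition the unit sphere of $T$ into pairwise parallel great spheres. By the norm continuity of $Q$, they have a common dimension.

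If there is only one fibre, (10) is the formula for stereographic coordinates on a sphere. If the fibres are lines, it is the formula for an affine chart of real projective space. Assume that neither case holds.

If a unit vector $w$ is orthogonal to a fibre, then so is $E_w$. It follows that a finite orthogonal sum $U$ of fibres is a union of fibres. Indeed, for unit vectors $v\in U$ and $w\perp U$, we have $\beta(v,w)=0$, so $Q(v)w=0$.

We next show that fibres are finite-dimensional. Take orthogonal fibres $E=E_u$ and $E'=E_w$. For $x\in E$ and $y\in E'$, set

$$A_yx=Q(u+y)x-x=2Q(u,y)x,$$

where $Q(\cdot,\cdot)$ is the polarization of $Q$. This expression is bilinear in $(y,x)$. By symmetry of $\beta$,

$$\langle Q(u+y)x,x\rangle=\langle Q(x)(u+y),u+y\rangle=|x|^2 .$$

Polarizing in $x$ shows that $A_yx\in E'$. Also $|Q(u+y)x|^2=(1+|y|^2)|x|^2$, so $|A_yx|=|y||x|$. Equation (9), with $v$ proportional to $u+y$, gives $A_yu=y$.

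The isometry $A_w:E\to E'$ is onto, because its adjoint is the analogous isometry with $u$ and $w$ exchanged. Thus $y\cdot y'=A_yA_w^{-1}y'$ is a product on $E'$ with unit $w$ and multiplicative norm. By the Urbanik–Wright theorem, the fibres have dimension 2, 4 or 8.

By orthogonalization, every finite subset of $T$ lies in a finite orthogonal sum of at least two fibres. By the theorem of Gluck et al., this sum is isometric to $\mathbb F^m$, with the $\mathbb F$-lines as fibres. Here $\mathbb F=\mathbb C$ or $\mathbb H$, or $\mathbb F=\mathbb O$ and $m=2$. On this sum, $Q(\xi)$ is $|\xi|^2$ times the projection onto the line through $\xi$. So the right side of (10) is the trace inner product of two points of $\mathbb FP^m$, written in the affine chart.

This proves the lemma when $\dim T<\infty$, which is always so for $\mathbb O$. Otherwise, take an ultraproduct of these maps over the finite subsets of $T$. An ultraproduct of the spaces $\mathbb FP^m$ is the projective space of a Hilbert space over $\mathbb F$. ∎

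**Proof of Lemma 6** Scale the sphere to radius one. Passing to ultrapowers, we may assume that the domain is geodesic. The map $j$ sends geodesics to unit-speed arcs of great circles. If no geodesic is longer than $\pi$, it is therefore isometric.

Otherwise, let $\gamma$ be longer than $\pi$. Every point $y$ near $\gamma(0)$ is at distance exactly $\pi$ from some $\gamma(s)$. So $j(y)=-j(\gamma(s))$ lies on the great circle containing $j\circ\gamma$. Every geodesic from $\gamma(0)$ is then mapped into that circle. ∎

## References

S. Arora, Y. Li, Y. Liang, T. Ma, and A. Risteski. A latent variable model approach to PMI-based word embeddings. *Transactions of the Association for Computational Linguistics*, 4:385–399, 2016.

D. Burago, Y. Burago, and S. Ivanov. *A Course in Metric Geometry*. American Mathematical Society, 2001.

M. Casalis. The 2d+4 simple quadratic natural exponential families on $\mathbb R^d$. *Annals of Statistics*, 24:1828–1854, 1996.

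N. Da Costa, C. Mostajeran, J.-P. Ortega, and S. Said. Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach. arXiv:2310.19270, 2023.

A. Feragen, F. Lauze, and S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. In *CVPR*, 2015.

H. Gluck, F. Warner, and W. Ziller. Fibrations of spheres by parallel great spheres and Berger's rigidity theorem. *Annals of Global Analysis and Geometry*, 5:53–82, 1987.

S. Khalife, D. Gonçalves, Y. Allouah, and L. Liberti. Further results on latent discourse models and word embeddings. *Journal of Machine Learning Research*, 2021.

M. G. Krein. Sur le problème du prolongement des fonctions hermitiennes positives et continues. *Doklady Akademii Nauk SSSR*, 26:17–22, 1940.

M. Leimeister and B. J. Wilson. Skip-gram word embeddings in hyperbolic space. arXiv:1809.01498, 2018.

L. Lempert and R. Szőke. Global solutions of the homogeneous complex Monge–Ampère equation and complex structures on the tangent bundle of Riemannian manifolds. *Mathematische Annalen*, 290:689–712, 1991.

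O. Levy and Y. Goldberg. Neural word embedding as implicit matrix factorization. In *Advances in Neural Information Processing Systems 27*, 2014.

J. A. Little. Manifolds with planar geodesics. *Journal of Differential Geometry*, 11:265–285, 1976.

E. Lukacs. *Characteristic Functions*, 2nd edition. Griffin, 1970.

OpenAI. The metric Blaschke theorem. Preprint, github.com/openai/math, 2026.

D. Pommeret. Orthogonal polynomials and natural exponential families. *Test*, 5:77–111, 1996.

K. Sakamoto. Planar geodesic immersions. *Tôhoku Mathematical Journal*, 29:25–56, 1977.

K. Sakamoto. Helical immersions into a unit sphere. *Mathematische Annalen*, 261:63–80, 1982.

A. Tifrea, G. Bécigneul, and O.-E. Ganea. Poincaré GloVe: hyperbolic word embeddings. In *ICLR*, 2019.

K. Tojo and T. Yoshino. Equivalence on exponential families as Hessian manifolds and classification of exponential families of order 1 with constant Hessian sectional curvature. arXiv:2609.14562, 2026.

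K. Urbanik and F. B. Wright. Absolute-valued algebras. *Proceedings of the American Mathematical Society*, 11:861–866, 1960.

J. von Neumann and I. J. Schoenberg. Fourier integrals and metric geometry. *Transactions of the American Mathematical Society*, 50:226–251, 1941.
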